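# Lipschitz Factorization of Inverse Strongly Monotone Operators Characterizes Hilbert Space up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every linear inverse strongly monotone operator from a real Banach space $E$ into $E^*$ factors through a Hilbert space. We prove that all nonlinear ones do so, with Lipschitz factors, if and only if $E$ is isomorphic to a Hilbert space. In every other space there is a convex function whose gradient is Lipschitz but factors through no Hilbert space and no Hadamard space. On $\ell_p^n$, the worst factorization constant of a 1-inverse strongly monotone operator is $n^{|1/p-1/2|/2}$, up to a factor of 13. The same method shows that all Lipschitz maps between two Banach spaces factor through Hilbert space if and only if one of the two spaces is isomorphic to a Hilbert space. In particular, the Kwapień–Maurey factorization theorem fails for Lipschitz maps from $\ell_p$ to $\ell_q$ whenever $1\le q<2<p<\infty$. Naor and Young proved this failure for $q=1$.

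2020 *Mathematics Subject Classification.* 47H05, 46B80, 46C15, 47J22.

*Key words and phrases.* inverse strongly monotone operator; Lipschitz factorization; characterization of Hilbert space; Hadamard space; bilevel variational inclusion.

## 1. Introduction

Throughout, $E$, $X$ and $Y$ are real Banach spaces, and $\langle\cdot,\cdot\rangle$ pairs a space with its dual. We call a space *non-Hilbert* if it is not isomorphic to a Hilbert space.

**Definition 1.1.**

(a) An operator $F:E\to E^*$ is *$\delta$-inverse strongly monotone*, where $\delta>0$, if
$$\langle x-y,Fx-Fy\rangle\ge\delta\|Fx-Fy\|^2\qquad(x,y\in E).\tag{1.1}$$

(b) A map $F:S\to Y$, where $S\subseteq X$, *factors through* a metric space $\mathcal M$ if $F=G\circ U$ for some Lipschitz maps $U:S\to\mathcal M$ and $G:U(S)\to Y$.

Let $A:E\to E^*$ be monotone and Lipschitz, and let $B$ be maximal monotone. The bilevel problem with upper-level operator $F$ is to find
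$$x^*\in(A+B)^{-1}0\quad\text{with}\quad\langle x-x^*,Fx^*\rangle\ge0\ \text{ for all }x\in(A+B)^{-1}0.\tag{1.2}$$
Splitting methods for the lower level originate in Hilbert space [17]. Iiduka and Takahashi [10], Kimura and Nakajo [14], Shehu [23] and Adamu et al. [1], among many others, carried projection and splitting methods to 2-uniformly convex and uniformly smooth spaces.

Ezugorie, Ugwunnadi, Ofoedu and Aphane [9] studied (1.2) in such spaces under hypothesis (1.1), in order to reach problems outside Hilbert space. Yet the upper-level operator in both their application and their example is $F=I-x_0$, which presupposes an identification of $E$ with $E^*$. One may therefore ask whether (1.1) itself brings a Hilbert space with it.

For linear operators it does. If $F$ is linear and $\delta=1$, then $|h|_F=\langle h,Fh\rangle^{1/2}$ is a Hilbert seminorm and
$$\|Fh\|\le|h|_F\le\|h\|.\tag{1.3}$$
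So $F$ factors through a Hilbert space with constant 1, whatever $E$ is. Every Gâteaux derivative of a nonlinear 1-inverse strongly monotone operator also satisfies (1.3). This suggests the following question.

> Does every inverse strongly monotone operator factor through a Hilbert space? If not, on which Banach spaces is this true?

The question belongs to a wider problem, whose linear model is due to Kwapień [15]; see also Maurey [18].

**Theorem 1.1.** *Every bounded linear operator from a space of type 2 into a space of cotype 2 factors linearly through a Hilbert space. This applies to operators from $\ell_p$ to $\ell_q$ when $1\le q\le2\le p<\infty$.*

The search for a Lipschitz version goes back to Johnson and Lindenstrauss [12]. Johnson, Maurey and Schechtman [13] studied nonlinear factorizations of linear operators, and Chávez-Domínguez [6] characterized factorization through subsets of Hilbert space by quadratic inequalities. The strongest negative result we know was obtained by Naor and Young [21] from their work on the Heisenberg group.

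**Theorem 1.2.** *For $2<p<\infty$ there is a Lipschitz map from $\ell_p$ to $\ell_1$ that does not factor through a Hilbert space.*

That theorem does not cover reflexive targets or monotone operators. In this paper we settle both problems for all Banach spaces.

1. All inverse strongly monotone operators on $E$ factor through Hilbert space if and only if $E$ is isomorphic to a Hilbert space. Otherwise failure is generic, even among gradients of convex functions, and even if Hadamard spaces are allowed (Theorem 3.1).
2. All Lipschitz maps from $X$ to $Y$ factor through Hilbert space if and only if $X$ or $Y$ is isomorphic to a Hilbert space (Theorem 3.2).
3. For 1-inverse strongly monotone operators on $\ell_p^n$, the worst factorization constant has exact order $n^{|1/p-1/2|/2}$ (Theorem 4.1).

The idea is as follows. Let $T$ be a suitable linear map into a non-Hilbert space. Any Hilbert-valued map $U$ that dominates $T$ must stretch some direction much more than $T$ does. At a finer scale we replace that component of $T$ by a staircase, flat outside thin slabs. The slabs are too thin to absorb the extra stretch of $U$, so the stretch survives on the flat parts. There the Lipschitz constant of the original map is available for reuse. By repeating this, we force $U$ to stretch every direction of a subspace that is far from Euclidean, which is impossible.

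Several ingredients are classical. Nested staircases are the laminates of the calculus of variations [20], used for Hessians in [7]. We average squared distances over translations as in [2], and we use the stable norm of a periodic metric [5]. Our volume argument is in the spirit of John [11], and the upper bound in Lemma 2.3 is a variant of Minty's parametrization [19]. Theorems 1.1 and 1.2 are not used in the proofs of our main results.

## 2. Preliminaries

A *Hilbert seminorm* is a seminorm that satisfies the parallelogram law. We call a pseudometric $\rho$ *round* if it satisfies Enflo's inequality [8]
$$\rho(a,c)^2+\rho(b,d)^2\le\rho(a,b)^2+\rho(b,c)^2+\rho(c,d)^2+\rho(d,a)^2\tag{2.1}$$
for all $a,b,c,d$. Hilbert spaces are round, and so are Hadamard spaces, that is, complete CAT(0) spaces [4]. Pointwise limits of round pseudometrics are round. So is a finite combination $(\sum_kc_k\rho_k^2)^{1/2}$ of round pseudometrics with $c_k\ge0$.

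For $F:S\to Y$, let $\gamma(F)\in[0,\infty]$ be the infimum of all $K$ for which some round pseudometric $\rho$ on $S$ satisfies
$$\|Fx-Fy\|\le\rho(x,y)\le K\|x-y\|\qquad(x,y\in S).\tag{2.2}$$
Define $\gamma_H(F)$ in the same way, allowing only $\rho(x,y)=\|Ux-Uy\|$ with $U$ Hilbert-valued. This is the Lipschitz counterpart of the usual Hilbert factorization norm; see [6, 22].

We have $\gamma\le\gamma_H$. A map $F$ factors through a Hilbert space exactly when $\gamma_H(F)<\infty$. If $\gamma(F)=\infty$, then $F$ factors through no Hadamard space.

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 2.1.**

(i) *$\gamma(sF)=|s|\gamma(F)$ for $s\neq0$, and $\gamma(F+G)\le\gamma(F)+\gamma(G)$.*

(ii) *Suppose that the sets $S_j$ increase to $S$, that $F_j:S_j\to Y$ converge pointwise to $F$, and that $\gamma(F_j)\le K$. Then (2.2) holds for some round $\rho$.*

*Proof.* (i) Homogeneity is clear. If $\rho_1,\rho_2$ serve for $F,G$ with constants $K_1,K_2>0$, then
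$$\rho^2=(K_1+K_2)\big(\rho_1^2/K_1+\rho_2^2/K_2\big)$$
serves for $F+G$ with constant $K_1+K_2$.

(ii) Choose $\rho_j$ for $F_j$ with constant $K+1/j$ and take the limit along $\mathcal U$. □

The next lemma is the Baillon–Haddad inequality [3]. Its usual proof works in any Banach space.

**Lemma 2.2.** *If $f:E\to\mathbb R$ is convex and differentiable and $\nabla f$ is 1-Lipschitz, then $\nabla f$ is 1-inverse strongly monotone.*

*Proof.* The function $g=f-\langle\cdot,\nabla f(x)\rangle$ is minimized at $x$. Hence
$$g(x)\le\inf_h\Big(g(y)+\langle h,\nabla g(y)\rangle+\tfrac12\|h\|^2\Big)=g(y)-\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.$$
Add the corresponding inequality with $x$ and $y$ exchanged. □

**Lemma 2.3.** *Suppose that a Hilbert norm on $E$ satisfies $|\cdot|\le\|\cdot\|\le d|\cdot|$. Then $\gamma_H(F)\le\sqrt d$ for every 1-inverse strongly monotone $F$.*

*Proof.* Let $|\cdot|_*$ be the norm dual to $|\cdot|$, and put
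$$\rho(x,y)^2=\frac d2|x-y|^2+\frac1{2d}|Fx-Fy|_*^2.$$
Then $\rho(x,y)^2\ge\langle x-y,Fx-Fy\rangle\ge\|Fx-Fy\|^2$. Since $|\cdot|_*\le d\|\cdot\|$ and $F$ is 1-Lipschitz, we also have $\rho(x,y)^2\le d\|x-y\|^2$. □

A finite set $W$ of unit vectors is an *$\varepsilon$-witness* if every Hilbert seminorm $\omega\le\|\cdot\|$ on $\operatorname{span}W$ has $\omega(h)<\varepsilon$ for some $h\in W$.

**Lemma 2.4.** *Let $X$ be non-Hilbert and let $\varepsilon>0$.*

(i) *$X$ contains an $\varepsilon$-witness.*

(ii) *Given a finite-dimensional $X_0\subset X$ and $N\in\mathbb N$, there are $\varepsilon$-witnesses $W_1,\dots,W_N$ whose spans $X_1,\dots,X_N$ satisfy*
$$\|x_k\|\le4\|x_0+\dots+x_N\|\qquad(x_l\in X_l,\ 0\le k\le N).\tag{2.3}$$

*Proof.* (i) Otherwise each finite set $W$ of unit vectors has a Hilbert seminorm $\omega_W\le\|\cdot\|$ on its span with $\omega_W\ge\varepsilon$ on $W$. Direct these sets by inclusion. A pointwise limit along a subnet is a Hilbert norm on $X$ between $\varepsilon\|\cdot\|$ and $\|\cdot\|$, a contradiction.

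(ii) We use Mazur's construction [16, Section 1.a]. Having chosen $X_0,\dots,X_k$, select finitely many norm-one functionals that norm $X_0+\dots+X_k$ up to a factor of 2. The common kernel of all functionals selected so far has finite codimension, so it is non-Hilbert. Choose $W_{k+1}$ inside it. Then $\|x_0+\dots+x_k\|\le2\|x_0+\dots+x_N\|$ for every $k$, which gives (2.3). □

Fix a basis of a finite-dimensional space. For a Hilbert norm $\omega$ on it, let $\operatorname{vol}\omega$ be the square root of the Gram determinant. For a nonzero functional $\nu$, put
$$\operatorname{ht}(\omega,\nu)=\min\{\omega(h):\nu(h)=1\}.$$

**Lemma 2.5.** *If two Hilbert norms satisfy $\omega'\ge\omega$ on $\ker\nu$, then*
$$\frac{\operatorname{vol}\omega'}{\operatorname{vol}\omega}\ge\frac{\operatorname{ht}(\omega',\nu)}{\operatorname{ht}(\omega,\nu)}.$$

*Proof.* The left side does not depend on the basis. Take a basis of $\ker\nu$ followed by a vector on which $\nu=1$. Each volume is then the volume of the restriction to $\ker\nu$ multiplied by the height. The first factor is at least as large for $\omega'$ as for $\omega$. □

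A pseudometric on $\mathbb R^r$ is *periodic* if $\rho(x+\lambda,y+\lambda)=\rho(x,y)$ for all $\lambda\in\mathbb Z^r$.

**Lemma 2.6.** *Let $\rho$ be periodic and round, with $\rho(x,y)\le L\|x-y\|$. There is a Hilbert seminorm $\omega_\rho\le L\|\cdot\|$ such that*
$$\omega_\rho(\lambda)=\lim_{k\to\infty}\frac{\rho(0,k\lambda)}k\le\rho(x,x+\lambda)\qquad(\lambda\in\mathbb Z^r,\ x\in\mathbb R^r).$$

*Proof.* The limit exists by subadditivity. The inequality follows from
$$\rho(0,k\lambda)\le2L\|x\|+k\rho(x,x+\lambda).$$
The limit is subadditive in $\lambda$, absolutely homogeneous over $\mathbb Z$, and at most $L\|\lambda\|$. It therefore extends to a seminorm on $\mathbb R^r$.

Applying (2.1) to $0,k\lambda,k(\lambda+\mu),k\mu$ gives
$$\omega_\rho(\lambda+\mu)^2+\omega_\rho(\lambda-\mu)^2\le2\omega_\rho(\lambda)^2+2\omega_\rho(\mu)^2.$$
Replacing $(\lambda,\mu)$ by $(\lambda+\mu,\lambda-\mu)$ gives the reverse inequality. The parallelogram law extends to $\mathbb R^r$ by homogeneity and continuity. □

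## 3. Main Results

We first turn a uniform bound on factorization constants into a statement of linear algebra.

**Assumption 3.1.**

- **(A1)** The vectors $e_0,\dots,e_m\in X$ and the functionals $\nu_0,\dots,\nu_m\in X^*$ are biorthogonal, and $y_0,\dots,y_m\in Y$ are nonzero. We put
$$V=\operatorname{span}\{e_1,\dots,e_m\},\qquad Qx=(\nu_i(x))_{i=0}^m,\qquad Rt=\sum_{i=0}^mt_iy_i.$$
- **(A2)** There is $K>0$ such that $\gamma(R\circ\nabla\varphi\circ Q)\le K$ for every $C^\infty$ convex function $\varphi$ on $\mathbb R^{m+1}$ with $\sup_t\|R\,\nabla^2\varphi(t)\,Q\|_{X\to Y}\le1$.

For $a\in[0,\infty)^m$, write $T_ax=\sum_{i=1}^ma_i\nu_i(x)y_i$. Let $\mathcal A$ be the set of those $a$ with $\|T_a\|\le1$.

**Proposition 3.1.** *Under Assumption 3.1 there are nonempty sets $\Omega(a)$, $a\in\mathcal A$, of Hilbert seminorms on $V$ with the following properties.*

(a) *Every $\omega\in\Omega(a)$ satisfies $\|T_ah\|\le\omega(h)\le3K\|h\|$ on $V$.*

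(b) *If $a,a'\in\mathcal A$ differ only in coordinate $i$ and $\omega\in\Omega(a)$, then some $\omega'\in\Omega(a')$ satisfies $\omega'\ge\omega$ on $V\cap\ker\nu_i$.*

(c) *If in addition $a_i'<a_i$, and $z\in V$ has $\nu_i(z)=1$, then $\omega'$ can be chosen with*
$$\omega'(h)\ge\omega(h)-6K(a_i-a_i')\,\|y_i\|\,\|\nu_i\|\,\|z\|\,|\nu_i(h)|\qquad(h\in V).$$

The proof needs some notation and four lemmas. Identify $Z=\operatorname{span}\{e_0,\dots,e_m\}$ with $\mathbb R^{m+1}$ through $Q$, keeping the norm of $X$. Put
$$L=3K,\qquad\Lambda=\mathbb Z^{m+1},\qquad\Lambda_V=\Lambda\cap V.$$

Let $\mathcal O$ be the set of symmetric positive definite matrices $M$ with $\|RMQ\|_{X\to Y}<3$. It is convex and open in the space of symmetric matrices. For $M\in\mathcal O$, let $\mathcal P(M)$ be the set of $C^\infty$, $\Lambda$-periodic functions $w$ with $M+\nabla^2w\in\mathcal O$ everywhere. For such $w$ define
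$$F_{M,w}(x)=R\big(Mx+\nabla w(x)\big)\qquad(x\in Z).$$
By (A2), $\gamma(F_{M,w})\le L$. Moreover,
$$F_{M,w}(x+\lambda)=F_{M,w}(x)+RM\lambda\qquad(\lambda\in\Lambda).\tag{3.1}$$

A periodic round pseudometric $\rho$ on $Z$ is *adapted to $(M,w)$* if
$$\|F_{M,w}x-F_{M,w}y\|\le\rho(x,y)\le L\|x-y\|.\tag{3.2}$$
Let $\mathcal G(M,w)$ be the set of Hilbert seminorms $\omega$ on $V$ such that $\omega(h)\ge\|RMh\|$ on $V$ and, for some adapted $\rho$,
$$\omega(\lambda)\le\rho(x,x+\lambda)\qquad(x\in Z,\ \lambda\in\Lambda_V).\tag{3.3}$$
Such seminorms satisfy $\omega\le L\|\cdot\|$. Sets of seminorms carry the topology of pointwise convergence.

**Lemma 3.1.** *The set $\mathcal G(M,w)$ is nonempty and compact. It contains $\omega_\rho|_V$ for every adapted $\rho$.*

*Proof.* The last assertion follows from Lemma 2.6, (3.1) and (3.2). Limits along $\mathcal U$ preserve adaptedness and (3.3), so the set is compact.

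By Lemma 2.1(ii), some round $\rho_0$ satisfies (3.2). Define
$$\rho(x,y)^2=\lim_{j\to\mathcal U}\,j^{-m-1}\sum_{v\in\{0,\dots,j-1\}^{m+1}}\rho_0(v+x,v+y)^2.$$
This pseudometric is round, and it satisfies (3.2) by (3.1). A fixed lattice translation changes only a fraction $O(1/j)$ of the cube, so $\rho$ is periodic. Thus $\rho$ is adapted. □

**Lemma 3.2.** *Let $w_0\in\mathcal P(M)$ and $w_1,\dots,w_r\in\mathcal P(M')$. Let $\chi_1,\dots,\chi_r:Z\to[0,1]$ be smooth and periodic, with disjoint supports on which $M+\nabla^2w_0=M'$. Then, for all large integers $j$, the function*
$$w^j(x)=w_0(x)+j^{-2}\sum_{l=1}^r\chi_l(x)w_l(jx)$$
*belongs to $\mathcal P(M)$.*

*Proof.* Uniformly in $x$,
$$M+\nabla^2w^j(x)=M+\nabla^2w_0(x)+\sum_l\chi_l(x)(\nabla^2w_l)(jx)+O(1/j).$$
The main term lies in the convex hull of $M'$, the range of $M+\nabla^2w_0$, and the ranges of the $M'+\nabla^2w_l$. This hull is a compact subset of the open set $\mathcal O$. □

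The next lemma passes from one scale to a finer one.

**Lemma 3.3.** *Let $0\le i\le m$, and let $I$ be a closed interval of length $\theta\in(0,1)$. Let $w'\in\mathcal P(M')$. For all large $j$, let $w^j\in\mathcal P(M)$ satisfy*
$$M+\nabla^2w^j(x)=M'+(\nabla^2w')(jx)\qquad\text{whenever }x_i\in I+\mathbb Z.\tag{3.4}$$
*Let $\omega_j\in\mathcal G(M,w^j)$ and $\omega=\lim_{\mathcal U}\omega_j$. Then some $\omega'\in\mathcal G(M',w')$ satisfies $\omega'\ge\omega$ on $V\cap\ker\nu_i$. Moreover, for each $z\in V$ with $\nu_i(z)=1$,*
$$\omega'(h)\ge\omega(h)-2L\,\frac{1-\theta}{\theta}\,\|z\|\,|\nu_i(h)|\qquad(h\in V).\tag{3.5}$$

*Proof.* **Step 1: construction of $\omega'$.** Let $\rho_j$ be adapted to $(M,w^j)$ and satisfy (3.3) for $\omega_j$. Put $\sigma_j(x,y)=j\rho_j(x/j,y/j)$. This round pseudometric is invariant under $j\Lambda$, is at most $L\|x-y\|$, and satisfies
$$\sigma_j(x,x+j\mu)\ge j\,\omega_j(\mu)\qquad(\mu\in\Lambda_V).\tag{3.6}$$

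Write $\mathbb Z\cap jI=\{b,\dots,b+s-1\}$, where $b$ and $s$ depend on $j$. Then $s=\theta j+O(1)$, so $s<j$ for large $j$. Say that $v\in\Lambda$ has *level* $r$ if $v_i\equiv b+r\pmod j$. Let $S_j$ consist of the lattice points of levels $0,\dots,s-1$, and let $\mathbb E_j$ denote the average over $v$ in the finite set $S_j/j\Lambda$. Define
$$\rho'(x,y)^2=\lim_{j\to\mathcal U}\mathbb E_j\,\sigma_j(v+x,v+y)^2.$$

Then $\rho'$ is round and at most $L\|x-y\|$. A fixed lattice translation changes a fraction $O(1/j)$ of $S_j/j\Lambda$, so $\rho'$ is periodic.

Fix $x$ and $y$. For all but a fraction $O(1/j)$ of the points $v$, the segment $[v+x,v+y]$ lies in $\{t:t_i\in jI+j\mathbb Z\}$. By (3.4), the maps $t\mapsto jF_{M,w^j}(t/j)$ and $F_{M',w'}$ have the same derivative there. For these $v$, (3.1) and (3.2) give
$$\sigma_j(v+x,v+y)\ge\|F_{M',w'}x-F_{M',w'}y\|.$$
Hence $\rho'$ is adapted to $(M',w')$. We take $\omega'=\omega_{\rho'}|_V$.

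**Step 2: the lower bound.** Fix $\lambda\in\Lambda_V$ with $k:=\lambda_i\ge0$, and take $j$ so large that $s>k$. If $k=0$, put $\zeta=0$. If $k>0$, let $\zeta\in\Lambda_V$ be obtained by rounding the coordinates of $(j-s)z$. In that case $\zeta_i=j-s$ and
$$\frac{\|\zeta\|}s\longrightarrow\frac{1-\theta}\theta\|z\|.$$

For $v\in S_j$ of level $r$, define
$$\pi v=\begin{cases}v+\lambda,&r+k<s,\\ v+\lambda+\zeta,&r+k\ge s.\end{cases}$$
The map $\pi$ translates level $r$ onto level $(r+k)\bmod s$, so it permutes $S_j/j\Lambda$. The second case applies to a fraction $k/s$ of the points. It occurs exactly $k$ times in any $s$ consecutive steps, so
$$\pi^{sj}v=v+j(s\lambda+k\zeta).$$

By (3.6), the triangle inequality and the invariance of $\mathbb E_j$ under $\pi$,
$$j\,\omega_j(s\lambda+k\zeta)\le sj\,\mathbb E_j\sigma_j(v,\pi v)\le sj\Big(\mathbb E_j\sigma_j(v,v+\lambda)+\frac ksL\|\zeta\|\Big).$$
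Since $\omega_j(s\lambda+k\zeta)\ge s\,\omega_j(\lambda)-kL\|\zeta\|$, we obtain
$$\mathbb E_j\sigma_j(v,v+\lambda)\ge\omega_j(\lambda)-2Lk\|\zeta\|/s.$$

Apply the Cauchy–Schwarz inequality and pass to the limit. This gives $\rho'(0,\lambda)\ge\omega(\lambda)$ if $k=0$, and
$$\rho'(0,\lambda)\ge\omega(\lambda)-2L\frac{1-\theta}\theta\|z\|\,k$$
if $k>0$. The right sides are positively homogeneous in $\lambda$, so the same bounds hold for $\omega'(\lambda)$. Symmetry, homogeneity and continuity complete the proof. □

The coordinate $x_0$ was kept outside $V$ for the next lemma. It lets us place several constructions side by side, so that the seminorm at one scale does not depend on what is done at finer scales. Put
$$\mathcal G(M)=\bigcap_{w\in\mathcal P(M)}\mathcal G(M,w).$$

**Lemma 3.4.** *If a closed set $\mathcal C$ of seminorms meets $\mathcal G(M,w)$ for every $w\in\mathcal P(M)$, then it meets $\mathcal G(M)$. In particular, $\mathcal G(M)\neq\emptyset$.*

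*Proof.* By compactness it suffices to treat finitely many functions $w_1,\dots,w_r$. Choose disjoint nondegenerate closed intervals $I_l\subset(0,1)$. Choose smooth periodic cutoffs $\chi_l(x_0)$ with disjoint supports and with $\chi_l=1$ near $I_l$.

Lemma 3.2, with $w_0=0$ and $M'=M$, gives $w^j\in\mathcal P(M)$. Pick $\omega_j\in\mathcal C\cap\mathcal G(M,w^j)$ and let $\omega=\lim_{\mathcal U}\omega_j\in\mathcal C$.

Apply Lemma 3.3 with $i=0$, $I=I_l$ and $w'=w_l$. Since $V\subset\ker\nu_0$, some member of $\mathcal G(M,w_l)$ dominates $\omega$ on all of $V$. Also $\omega(h)\ge\|RMh\|$. Hence $\omega\in\mathcal G(M,w_l)$ for every $l$. □

*Proof of Proposition 3.1.* Let $P_i$ be the diagonal matrix whose only nonzero entry is a 1 in position $i$. Suppose that
$$M,\qquad M'=M+\Delta P_i,\qquad M-u\Delta P_i$$
all lie in $\mathcal O$, where $u>0$. Let $\theta\in(0,1)$ satisfy $(1-\theta)/\theta>1/u$.

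Since $(1+u)(1-\theta)>1$, there is a smooth 1-periodic function $\tau$ of mean zero with $-u\le\tau\le1$ and $\tau=1$ near $[0,\theta]$. Take a periodic $\psi$ with $\psi''=\Delta\tau$. Then $w_0(x)=\psi(x_i)$ belongs to $\mathcal P(M)$. Choose a periodic cutoff $\chi(x_i)$ that equals 1 near $[0,\theta]$ and is supported where $\tau=1$.

Let $\omega\in\mathcal G(M)$ and $w'\in\mathcal P(M')$. Applied to $w_0$, $\chi$ and $w'$, Lemma 3.2 gives functions $w^j$ that satisfy (3.4) with $I=[0,\theta]$. We may take $\omega_j=\omega$ in Lemma 3.3. Its conclusions define a closed set of seminorms that does not depend on $w'$. By Lemma 3.4, some $\omega'\in\mathcal G(M')$ satisfies them.

For $a\in\mathcal A$ and $\beta>0$ with $\beta\|RQ\|<1/2$, put
$$M_{a,\beta}=\operatorname{diag}(\beta,a_1+\beta,\dots,a_m+\beta).$$
Then $M_{a,\beta}\in\mathcal O$ and $\|RM_{a,\beta}Q\|<3/2$. We apply the preceding argument to $M=M_{a,\beta}$ and $M'=M_{a',\beta}$.

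For (b), any small $u>0$ is allowed, because $\mathcal O$ is open.

For (c), put $\kappa=(a_i-a_i')\|y_i\|\|\nu_i\|$ and $u=3/(2\kappa)$. Here $\Delta<0$, so $M-u\Delta P_i$ is positive definite, and $\|R(M-u\Delta P_i)Q\|<3$. We may therefore take $(1-\theta)/\theta=\kappa$. Then (3.5) is the inequality in (c).

Finally, let $\Omega(a)$ consist of all limits of sequences $\omega_l\in\mathcal G(M_{a,\beta_l})$ with $\beta_l\downarrow0$. This set is nonempty by compactness. Properties (a)–(c) follow by passing to convergent subsequences. □

We now show that these properties cannot hold for suitable systems in non-Hilbert spaces.

**Proposition 3.2.** *Let $X$ and $Y$ be non-Hilbert.*

(i) *$\gamma$ is unbounded on the 1-Lipschitz maps from $X$ to $Y$.*

(ii) *If $Y=X^*$, then $\gamma$ is unbounded on the 1-Lipschitz gradients of $C^\infty$ convex functions on $X$.*

*Proof.* We treat both cases together. Suppose that $K>0$ is an upper bound, and put $\eta=1/(972K)$.

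Choose an $\eta$-witness $\{z_1,\dots,z_N\}\subset Y^*$. In case (i), put $X_0=\{0\}$. In case (ii), choose the witness in $X\subset X^{**}$ and let $X_0$ be its span. Put
$$t=\frac1{81N},\qquad c=486Kt,\qquad\varepsilon=\frac c{8K}.$$
Lemma 2.4 gives $\varepsilon$-witnesses $W_k=\{h_i:i\in\mathcal I_k\}$ in $X$ whose spans $X_k$ satisfy (2.3). We take the index sets $\mathcal I_1,\dots,\mathcal I_N$ to be disjoint and call them *blocks*.

**Choice of the system.** Let $G=X_0\oplus\dots\oplus X_N$. For $i\in\mathcal I_k$, choose a norm-one $\xi_i\in X_k^*$ with $\xi_i(h_i)=1$. In case (ii), choose a norm-one $z_k^*\in X_0^*$ with $z_k^*(z_k)=1$. In case (i), put $z_k^*=0$. By (2.3), the functional
$$x_0+\dots+x_N\longmapsto\xi_i(x_k)+z_k^*(x_0)$$
has norm at most 8 on $G$.

Extend these functionals to $X$ by the Hahn–Banach theorem. The annihilator $G^\perp$ is infinite-dimensional, so adding small elements of it gives linearly independent extensions $\nu_i$ of norm at most 9.

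Choose a finite-dimensional $V\supset G$ on which the $\nu_i$ remain independent. Add further functionals so that $\nu_1,\dots,\nu_m$ restrict to a basis of $V^*$, and let $e_1,\dots,e_m$ be the dual basis of $V$. Choose a nonzero $e_0$ in the common kernel of $\nu_1,\dots,\nu_m$, and $\nu_0\in V^\perp$ with $\nu_0(e_0)=1$.

In case (i), for $i\in\mathcal I_k$ choose $y_i$ of norm at most 2 with $z_k(y_i)=1$. The remaining $y_i$ are arbitrary nonzero vectors. In case (ii), put $y_i=\nu_i$ for all $i$, so that $R\circ\nabla\varphi\circ Q=\nabla(\varphi\circ Q)$.

In both cases Assumption 3.1 holds. For $i\in\mathcal I_k$ we have
$$\|\nu_i\|,\|y_i\|\le9,\qquad\nu_i(h_i)=z_k(y_i)=1,\qquad\nu_i|_{X_l}=0\quad(l\ge1,\ l\ne k).\tag{3.7}$$

Fix a Hilbert norm $|\cdot|\le K\|\cdot\|$ on $V$. For $\omega\in\Omega(a)$ put
$$\tilde\omega=(\omega^2+|\cdot|^2)^{1/2}.$$
This is a Hilbert norm with $\tilde\omega\le4K\|\cdot\|$. The inequalities in Proposition 3.1(b) and (c) remain true for $\tilde\omega$ and $\tilde\omega'$, by the triangle inequality in $\mathbb R^2$.

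We use only vectors $a$ whose nonzero coordinates equal $t$ and lie in distinct blocks. These coordinates are called *active*. Since $\|T_a\|\le81Nt=1$, all such vectors belong to $\mathcal A$.

**Algorithm 3.1.**

*Initialization.* Take $a=0$ and any $\omega\in\Omega(0)$.

*Step 1.* For each block $\mathcal I_k$ with no active coordinate, in turn, choose $i\in\mathcal I_k$ with
$$\tilde\omega(h_i)<c/2.\tag{3.8}$$
Raise $a_i$ to $t$ and update $\omega$ by Proposition 3.1(b).

*Step 2.* Choose a block $\mathcal I_k$ whose active coordinate $i$ satisfies
$$\tilde\omega(h)\ge2c\,|\nu_i(h)|\qquad(h\in X_k).\tag{3.9}$$
Lower $a_i$ to 0 and update $\omega$ by Proposition 3.1(c) with $z=h_i$. Return to Step 1.

**Both steps can always be performed.** The set $W_k$ is an $\varepsilon$-witness and $\tilde\omega/(4K)\le\|\cdot\|$. So some $i\in\mathcal I_k$ has $\tilde\omega(h_i)<4K\varepsilon=c/2$, which is (3.8).

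At Step 2 every block has an active coordinate. For $z\in Y^*$ define
$$\omega^\circ(z)=\sup\{|z(T_ah)|:h\in V,\ \tilde\omega(h)\le1\}.$$
This is the dual norm of $\tilde\omega$ composed with a linear map, so it is a Hilbert seminorm. By Proposition 3.1(a), $\omega^\circ\le\|\cdot\|$. Hence $\omega^\circ(z_k)<\eta$ for some $k$.

Let $i$ be the active coordinate of that block. For $h\in X_k$, (3.7) gives $z_k(T_ah)=t\nu_i(h)$. Thus $t|\nu_i(h)|\le\eta\,\tilde\omega(h)$. Since $t/\eta=2c$, this is (3.9).

**The volumes grow without bound.** Consider one activation of a coordinate $i\in\mathcal I_k$ that ends in Step 2. Let $\omega_-$ be the restriction of $\tilde\omega$ to $X_k$ just before $a_i$ is raised. Let $\omega_+$ be the restriction just after $a_i$ is lowered.

By (3.8), $\operatorname{ht}(\omega_-,\nu_i)<c/2$. The loss in Proposition 3.1(c) is at most $6Kt\cdot81\,|\nu_i(h)|=c|\nu_i(h)|$. So (3.9) gives $\operatorname{ht}(\omega_+,\nu_i)\ge c$.

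Every move between these two moments is in coordinate $i$ or in another block. By (3.7), none of them decreases $\tilde\omega$ on $X_k\cap\ker\nu_i$. Lemma 2.5 now gives
$$\operatorname{vol}\omega_+\ge2\operatorname{vol}\omega_-.$$

The block is reactivated at once, so $\omega_+$ is the norm $\omega_-$ of its next activation. The algorithm never stops, so some block is chosen in Step 2 infinitely often. Its volume is positive at the start and therefore tends to infinity along these activations. This contradicts $\tilde\omega\le4K\|\cdot\|$. □

We can now prove the main theorems. On a class of 1-Lipschitz maps vanishing at 0 we use the metric
$$\operatorname{dist}(F,G)=\sup_x\frac{\|Fx-Gx\|}{1+\|x\|^2}\le1,$$
which induces uniform convergence on bounded sets. A property is *generic* if it holds on a dense $G_\delta$ set.

**Theorem 3.1.** *For a real Banach space $E$, the following are equivalent.*

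(i) *$E$ is isomorphic to a Hilbert space.*

(ii) *Every inverse strongly monotone operator $F:E\to E^*$ factors through a Hilbert space.*

(iii) *For every convex $f:E\to\mathbb R$ with Lipschitz gradient, the restriction of $\nabla f$ to some neighbourhood of 0 factors through some Hadamard space.*

*Suppose that these conditions fail. Let $\mathcal F$ be either the class of 1-inverse strongly monotone operators vanishing at 0, or the class of 1-Lipschitz gradients of convex functions minimized at 0. Then a generic $F\in\mathcal F$ has $\gamma(F|_S)=\infty$ for every neighbourhood $S$ of 0.*

*Proof.* After scaling, (i) implies (ii) by Lemma 2.3, and (ii) implies (iii) by Lemma 2.2. It remains to prove the generic statement when $E$ is non-Hilbert, since that statement contradicts (iii).

Each class $\mathcal F$ is convex and is invariant under $F\mapsto sF(\cdot/s)$ for $s>0$. Each is complete. For the class of gradients, completeness follows because the potentials $\int_0^1\langle x,F(sx)\rangle\,ds$ converge along with their gradients, uniformly on bounded sets.

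Let $B_k$ be the ball of radius $1/k$ about 0. By Lemma 2.1(ii), the set
$$\mathcal F_k=\{F\in\mathcal F:\gamma(F|_{B_k})\le k\}$$
is closed. Suppose that it has an interior point $F_0$. Then there is $\tau\in(0,1)$ such that $(1-\tau)F_0+\tau F\in\mathcal F_k$ for every $F\in\mathcal F$. By Lemma 2.1(i),
$$\gamma(F|_{B_k})\le2k/\tau\qquad(F\in\mathcal F).$$

By scaling, the same bound holds on every ball about 0. By Lemma 2.1(ii), it holds on all of $E$. Subtracting $F(0)$ does not change $\gamma$, so this contradicts Proposition 3.2(ii).

Thus every $\mathcal F_k$ is nowhere dense, and Baire's theorem completes the proof. □

**Theorem 3.2.** *Every Lipschitz map from $X$ to $Y$ factors through a Hilbert space if and only if $X$ or $Y$ is isomorphic to a Hilbert space. If neither is, then a generic 1-Lipschitz map $F:X\to Y$ with $F(0)=0$ has $\gamma(F|_S)=\infty$ for every neighbourhood $S$ of 0.*

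*Proof.* If $X$ or $Y$ is isomorphic to a Hilbert space, factor through that space. Otherwise repeat the preceding Baire argument for the class of 1-Lipschitz maps vanishing at 0, using Proposition 3.2(i). □

**Remark 3.1.** The gradients in Proposition 3.2(ii) are $C^\infty$. By (1.3), each of their derivatives factors through a Hilbert space with constant at most 1. The obstruction therefore cannot be detected by differentiating at a point. It comes from the interaction of many scales.

## 4. Application

### 4.1. Bilevel problems and convex minimization

Write $VI(C,F)$ for the set of $v\in C$ with $\langle u-v,Fv\rangle\ge0$ for all $u\in C$. Besides (1.1), the papers [9, 10] require
$$VI(C,F)\neq\emptyset,\qquad\|Fu\|\le\|Fu-Fv\|\quad(u\in C,\ v\in VI(C,F)).\tag{4.1}$$
This extra condition does not restore factorization.

**Corollary 4.1.** *Let $E$ be non-Hilbert, let $x^*\in(A+B)^{-1}0$, let $C$ be a closed convex set containing $x^*$, and let $\delta>0$. There is a convex function $f$ whose gradient $F$ has the following properties.*

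(i) *$F$ is $\delta$-inverse strongly monotone and satisfies (4.1), and $x^*$ solves (1.2).*

(ii) *On no neighbourhood of $x^*$ in $E$ does $F$ factor through a Hilbert space or a Hadamard space.*

*Proof.* Take a generic gradient $F_0$ from Theorem 3.1 and put $Fx=\delta^{-1}F_0(x-x^*)$. Then (ii) holds, $F$ is $\delta$-inverse strongly monotone, and $Fx^*=0$. So $x^*$ solves (1.2) and lies in $VI(C,F)$.

If $v\in VI(C,F)$, then $\delta\|Fv\|^2\le\langle v-x^*,Fv\rangle\le0$. Hence $Fv=0$, and (4.1) follows. □

Thus every non-Hilbert space covered by [9], such as $L_p[0,1]$ with $1<p<2$, carries admissible upper-level operators that cannot be routed through a Hilbert space by Lipschitz maps.

The same $f$ can serve as the smooth term of a convex minimization problem. It cannot be written as $g\circ T$ with $T$ a bounded linear map into a Hilbert space and $\nabla g$ Lipschitz, since then $\nabla f=T^*\circ\nabla g\circ T$ would factor.

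### 4.2. The spaces $\ell_p$

Theorems 3.1 and 3.2 give the following counterpart of Theorem 1.1.

**Corollary 4.2.** *If $1\le q<2<p<\infty$, then some Lipschitz map from $\ell_p$ to $\ell_q$ factors through no Hilbert space and no Hadamard space. If $1/p+1/q=1$, the map can be taken to be the gradient of a convex function.*

In finite dimensions we can measure the failure exactly, up to a constant.

**Theorem 4.1.** *Let $1\le p\le\infty$, $n\ge2$ and $d=n^{|1/p-1/2|}$. Then*
$$\frac{\sqrt d}{13}\le\sup_f\gamma(\nabla f)\le\sup_F\gamma_H(F)\le\sqrt d.$$
*Here $f$ ranges over the $C^\infty$ convex functions on $\ell_p^n$ with 1-Lipschitz gradient, and $F$ ranges over the 1-inverse strongly monotone operators on $\ell_p^n$.*

*Proof.* The last two inequalities follow from Lemmas 2.2 and 2.3 and Hölder's inequality. Put $K=\sup_f\gamma(\nabla f)$.

Let $s$ be the largest power of 2 with $s^2\le n-1$, and put $D=s^{|1-2/p|}$. Since $4s^2\ge n$, we have $D\ge d/2$.

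Consider the standard basis and the Walsh basis of $\ell_p^s$, both normalized in $\ell_p$. If $p\ge2$, call the standard basis $(u_i)$ and the Walsh basis $(v_j)$. If $p<2$, exchange the names. Both bases are orthogonal in $\ell_2^s$, and $\|v_j\|_2^2=D\|u_i\|_2^2$. By invariance of the trace, every Hilbert seminorm satisfies
$$\sum_j\omega(v_j)^2=D\sum_i\omega(u_i)^2.\tag{4.2}$$
The biorthogonal functionals $u_i^*=u_i/\|u_i\|_2^2$ have norm one, and
$$\frac1D\sum_iu_i^*(x)^2=\frac{\|x\|_2^2}{\|v_1\|_2^2}\le\|x\|_p^2,\qquad\text{with equality at each }v_j.\tag{4.3}$$

Let $V=\ell_p^s(\ell_p^s)$ occupy the first $s^2$ coordinates of $\ell_p^n$. Let $e_0$ and $\nu_0=y_0$ be the next coordinate vector and coordinate functional. Index the rest of the system by pairs:
$$e_{ib}=u_i\otimes u_b,\qquad\nu_{ib}=y_{ib}=u_i^*\otimes u_b^*\qquad(1\le i,b\le s).$$
All these have norm one, and Assumption 3.1 holds.

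Start at $a=0$. For $b=1,\dots,s$ in turn, raise the coordinates $a_{1b},\dots,a_{sb}$ one at a time to $1/D$, and then lower them one at a time to 0. Update $\omega$ by Proposition 3.1, using $z=e_{ib}$ when $a_{ib}$ is lowered.

These vectors $a$ lie in $\mathcal A$. Indeed, $T_a$ is symmetric and positive, so its norm is the supremum of its quadratic form on the unit ball. That supremum is at most 1, by (4.3) and because $\mathrm{id}\otimes u_b^*:V\to\ell_p^s$ is a contraction.

Let $\omega_b$ be the seminorm at the moment when all the coordinates $a_{1b},\dots,a_{sb}$ are raised. At that moment the unit vectors $x=v_j\otimes u_b$ satisfy $\langle x,T_ax\rangle=1$. Hence $\omega_b(v_j\otimes u_b)\ge1$, and (4.2) gives
$$\sum_i\omega_b(e_{ib})^2\ge s/D.\tag{4.4}$$

Let $\omega_*$ be the final seminorm. Of the later moves, only the lowering of $a_{ib}$ can decrease the value at $e_{ib}$. Therefore
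$$\omega_b(e_{ib})\le\omega_*(e_{ib})+6K/D.\tag{4.5}$$
Applying (4.2) in each tensor factor, we also get
$$\sum_{i,b}\omega_*(e_{ib})^2=D^{-2}\sum_{j,l}\omega_*(v_j\otimes v_l)^2\le(3Ks/D)^2.\tag{4.6}$$

By (4.4)–(4.6) and Minkowski's inequality, $s/\sqrt D\le9Ks/D$. Thus $K\ge\sqrt D/9\ge\sqrt d/13$. □

## 5. Conclusion

Inverse strong monotonicity forces a Hilbert factorization of every linear operator. It forces a Lipschitz factorization of every nonlinear operator only in spaces isomorphic to a Hilbert space. In this precise sense, the Banach space setting of (1.2) contains operators that the Hilbert and Hadamard settings do not reach. The same construction determines all pairs of Banach spaces between which every Lipschitz map factors through Hilbert space.

Our quantitative lower bound is proved only for $\ell_p^n$. We do not know whether, in every finite-dimensional space, the worst constant for 1-inverse strongly monotone operators is comparable to the square root of the Banach–Mazur distance to Euclidean space.
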